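# Chordal and Great Circle Distance on Spheres: Sharp Conditions for Equivalent Kriging and Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

An isotropic covariance function on Euclidean space can be carried to a sphere by evaluating it at chordal distance, or by evaluating it at great circle distance and wrapping it around the circle. Whether this choice affects inference has been studied mainly by comparing fits to data. We give necessary and sufficient conditions. Suppose that the covariance function has a positive, bounded, nonincreasing spectral density $f$ on $\mathbb R^d$, and that the process is observed without noise along any dense sequence on the $d$-sphere. We prove that the two models give asymptotically equal Kriging variances, uniformly over linear targets, if and only if $f(\omega+\omega^{1/3})/f(\omega)\to1$. If $f$ is a scale mixture of Gaussians and $d\le3$, the two Gaussian measures are equivalent if and only if $\int_1^\infty|\log f(\omega)|^6\omega^{d-5}d\omega<\infty$. For such mixtures in every dimension, subexponential decay of $f$ ensures that the great circle model is equivalent to the chordal model of some other covariance function. For $f(\omega)=\exp(-\omega^\beta)$ on the two-sphere, the three sharp thresholds are $\beta=1/3$ for equivalence, $\beta=2/3$ for Kriging, and $\beta=1$ for the existence of an equivalent chordal model.

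*Keywords:* Kriging, equivalence of Gaussian measures, positive definite functions, Airy function

## 1. Introduction

Kriging predictions from densely sampled data are governed by the high-frequency behavior of the covariance model (Stein, 1999). For data on the Earth, that model depends on a choice of distance. Let $\mathbb S^d$ be the unit sphere in $\mathbb R^{d+1}$, let $\theta$ be great circle distance, and let $K$ be an isotropic covariance function on Euclidean space. The *chordal model* is

$$\varphi(\theta)=K(2\sin(\theta/2)).\tag{1}$$

The function $K(\theta)$ itself is often invalid on the sphere, as happens for the Matérn with smoothness above $1/2$ (Gneiting, 2013). Guinness and Fuentes (2016) removed this obstacle with their circular Matérn, which wraps $K$ around the great circle. For general $K$, their construction gives the *great circle model*

$$\psi(\theta)=\sum_{n\in\mathbb Z}K(|\theta+2\pi n|).\tag{2}$$

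When $K$ is supported in $[0,\pi]$, this is just $K(\theta)$.

Gneiting (2013) warned that the chordal model may distort the process, and numerical comparisons have been made by Banerjee (2005) and Jeong and Jun (2015). Guinness and Fuentes (2016) proved that (1) preserves mean square differentiability. They found the chordal and circular Matérn nearly indistinguishable on two global datasets and recommended the chordal version. Their work leaves open which covariance functions share this behavior, and whether differentiability is what decides it.

The available theory gives partial answers. Equivalence of measures and optimality of Kriging can be expressed through the eigenvalues of the two covariance operators (Arafat et al., 2018; Kirchner and Bolin, 2022), and these criteria have been applied to Matérn models defined by their eigenvalues (Li et al., 2023). For power-law spectral densities, the chordal eigenvalues are known up to constant factors (Narcowich et al., 2007), and explicit formulas exist for particular families (Hubbert et al., 2023). Rosa et al. (2023) showed that intrinsic and extrinsic Matérn priors have the same contraction rates; see also Durastanti (2026). We know of no earlier necessary and sufficient condition on $K$ for (1) and (2) to agree.

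In Section 2 we give such a condition for Kriging, covering every positive, bounded, nonincreasing spectral density and every dimension. What matters is the variation of the spectral density over frequency bands of width $\omega^{1/3}$, which differentiability does not determine. In Section 3 we treat scale mixtures of Gaussians. We characterize equivalence of the two measures for $d\le3$, and we ask when a different Euclidean covariance function can undo the distortion. Section 4 applies the results to standard families and settles a conjecture of Guinness and Fuentes (2016). Section 5 is a discussion, and the longer proofs are in the appendices.

## 2. Kriging with Chordal and Great Circle Distance

Fix $d\ge1$ and write

$$K(\|\boldsymbol h\|)=(2\pi)^{-d}\int_{\mathbb R^d}e^{i\boldsymbol\xi\cdot\boldsymbol h}f(\|\boldsymbol\xi\|)\,d\boldsymbol\xi .$$

We assume the following throughout.

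**Condition M.** The function $f$ is positive, bounded, nonincreasing and right continuous on $[0,\infty)$, and $\int_0^\infty f(\omega)\omega^{d-1}d\omega<\infty$.

Monotonicity of $f$ amounts to validity of $K$ on $\mathbb R^{d+2}$. Write $f_D$ for the spectral density of $K$ on $\mathbb R^D$, so that $f_d=f$. To avoid questions of convergence, we define the great circle model by

$$\psi(\theta)=\frac1{2\pi}\sum_{j\in\mathbb Z}f_1(|j|)e^{ij\theta}.$$

By Poisson summation, this agrees with (2) whenever $|K|$ has a decreasing integrable majorant.

A continuous kernel $\gamma(\theta(\boldsymbol x,\boldsymbol y))$ acts on the spherical harmonics of degree $k$ as multiplication by a number $a_k(\gamma)$. These harmonics have an orthonormal basis $Y_{k1},\dots,Y_{kN_k}$ with respect to surface measure, and $N_k\asymp k^{d-1}$. Appendix A shows that $a_k(\varphi)>0$ and $a_k(\psi)>0$ for every $k$, so both models are valid.

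Let $Z$ be a mean-zero Gaussian process, observed without noise at the first $n$ terms of a dense sequence of distinct points $\boldsymbol x_1,\boldsymbol x_2,\ldots$ in $\mathbb S^d$. A *target* is $\int Z\,d\eta$, where $\eta$ is a finite signed measure not supported on the observed points. Point values and regional averages are examples. Write $v_n^\gamma(\eta)$ for the Kriging variance of a target under the covariance function $\gamma$.

The following lemma is a version of results of Stein (1990) and Kirchner and Bolin (2022). We include the short proof.

**Lemma 1.** *Let $\gamma_1,\gamma_2$ be continuous covariance functions with all eigenvalues positive. Let $w_n(\eta)$ be the mean square error, under $\gamma_1$, of the Kriging predictor computed from $\gamma_2$. Then, in $[0,\infty]$,*

$$\lim_{n\to\infty}\sup_\eta\frac{v_n^{\gamma_1}(\eta)}{v_n^{\gamma_2}(\eta)}=\lim_{n\to\infty}\sup_\eta\frac{w_n(\eta)}{v_n^{\gamma_2}(\eta)}=\limsup_{k\to\infty}\frac{a_k(\gamma_1)}{a_k(\gamma_2)}.$$

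*Proof.* Write the Kriging error under $\gamma_2$ as $e=\int Z\,d\zeta$, and put $\zeta_{kl}=\int Y_{kl}\,d\zeta$. The variance of $e$ under $\gamma_i$ is $\sum a_k(\gamma_i)\zeta_{kl}^2$. Under $\gamma_2$, the error is uncorrelated with the data and has covariance $a_k(\gamma_2)\zeta_{kl}$ with $\int ZY_{kl}$. Hence

$$a_k(\gamma_2)^2\zeta_{kl}^2\le v_n^{\gamma_2}(\eta)\,v_n^{\gamma_2}(Y_{kl}).$$

The last factor tends to zero, by density and mean square continuity. Any fixed set of degrees therefore contributes $o(v_n^{\gamma_2}(\eta))$ to $w_n(\eta)$, uniformly in $\eta$. Since $v_n^{\gamma_1}\le w_n$, both upper bounds follow.

For the lower bounds, fix $n$. Then $v_n^{\gamma_i}(Y_{k1})=a_k(\gamma_i)\{1+O(N_ka_k(\gamma_i))\}$, and $N_ka_k(\gamma_i)\to0$ as $k\to\infty$. □

Define

$$q(\omega)=\frac{f(\omega+\omega^{1/3})}{f(\omega)}.$$

**Theorem 1.** *Let $d\ge1$, assume Condition M, and fix any dense sequence of distinct observation sites.*

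1. *The ratio $v_n^\varphi(\eta)/v_n^\psi(\eta)$ is bounded away from $0$ and $\infty$, uniformly in $\eta$ and large $n$, if and only if $\liminf_{\omega\to\infty}q(\omega)>0$.*

2. *The ratio converges uniformly in $\eta$ to a constant $L\in(0,\infty)$ if and only if there is $c\ge0$ such that*
$$\lim_{\omega\to\infty}\frac{f(\omega+x\omega^{1/3})}{f(\omega)}=e^{-cx}\quad\text{for every }x\in\mathbb R.\tag{3}$$
*In that case $L=e^{c^3/24}$. In particular, the ratio converges uniformly to $1$ if and only if $q(\omega)\to1$.*

3. *If $q(\omega)\to0$, the ratio tends to infinity uniformly in $\eta$.*

The proof is in Appendix B. The exponent has a simple interpretation. An arc and its chord differ by about $\theta^3/24$, so at frequency $\omega$ they produce different phases once $\theta$ exceeds $\omega^{-1/3}$. Such distances correspond to features of $f$ on scales below $\omega^{1/3}$. The harder direction is necessity, where we must show that no irregularity of a monotone $f$ can escape this effect.

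**Corollary 1.** *In the setting of Theorem 1, the following hold uniformly over targets. Under (3), the Kriging predictor from either model is asymptotically optimal under the other. If $q\to1$, prediction intervals from either model have asymptotically nominal coverage under the other. If $q\to0$, the coverage of great circle intervals under the chordal model tends to $0$, and that of chordal intervals under the great circle model tends to $1$.*

*Proof.* Under (3), apply Lemma 1 to the two models in either order. The ratios $w_n/v_n^{\gamma_2}$ and $v_n^{\gamma_1}/v_n^{\gamma_2}$ then have the same uniform limit, which is $1$ when $q\to1$. This gives the first two statements.

If $q\to0$, every linear predictor has error variance at least $v_n^\varphi$ under $\varphi$, and $v_n^\psi/v_n^\varphi\to0$. Finally, Lemma 1 with $(\gamma_1,\gamma_2)=(\psi,\varphi)$ gives $w_n/v_n^\varphi\to0$. □

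## 3. Likelihoods and Construction of Equivalent Chordal Models

Call two covariance functions *equivalent* or *orthogonal* when their mean-zero Gaussian measures are. By Kakutani's theorem, covariance functions with positive eigenvalues are equivalent if

$$\sum_kN_k\left(\frac{a_k(\gamma_1)}{a_k(\gamma_2)}-1\right)^2<\infty,\tag{4}$$

and are orthogonal otherwise (see Arafat et al., 2018). Under equivalence, the expected loglikelihood difference is bounded over all designs and sample sizes. Under orthogonality, one realization at a dense set of sites identifies the correct model.

We say that $f$ is a *Gaussian mixture* if

$$f(\omega)=\int_0^\infty e^{-t\omega^2}H(dt)$$

for a finite measure $H$ on $(0,\infty)$. By Schoenberg's theorem, these are the densities under Condition M for which $K$ is valid in every Euclidean dimension. Put

$$V(\omega)=\log\{f(0)/f(\omega)\}.$$

**Theorem 2.** *Let $f$ be a Gaussian mixture satisfying Condition M. For every $d$, we have $q(\omega)\to1$ if and only if $V(\omega)=o(\omega^{2/3})$. For $d\le3$, the chordal and great circle models are equivalent if*

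$$\int_1^\infty V(\omega)^6\,\omega^{d-5}\,d\omega<\infty,\tag{5}$$

*and are orthogonal otherwise.*

The proof is in Appendix C. No regular variation is assumed. For $d\le3$, the theorem covers every Gaussian mixture that is bounded below by a negative power of $1+\omega$.

When the two versions of $K$ disagree, one might keep chordal distance and change $K$. The next result, proved in Appendix D, shows how far this can be taken.

**Theorem 3.** *Let $d\ge1$ and assume Condition M.*

1. *There is a constant $c_d>0$ with the following property. If $f$ is a Gaussian mixture and $\limsup V(\omega)/\omega<c_d$, then some isotropic covariance function on $\mathbb R^{d+1}$ has a chordal model equivalent to $\psi$.*

2. *If $\limsup V(\omega)/(\omega\log\omega)>2$, then the chordal model of every continuous isotropic covariance function on $\mathbb R^{d+1}$ is orthogonal to $\psi$.*

## 4. Application to parametric covariance families

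**Example 1:** The Matérn has $f(\omega)\propto(\alpha^2+\omega^2)^{-\nu-d/2}$, which is a Gaussian mixture with $V(\omega)=O(\log\omega)$. The chordal and circular Matérn therefore give asymptotically the same Kriging in every dimension, and they are equivalent for $d\le3$. This accords with the loglikelihood differences of $0.00$ and $0.05$ reported by Guinness and Fuentes (2016).

Their Legendre-Matérn on $\mathbb S^2$ behaves differently. With $\mu=k+1/2$, its eigenvalues are proportional to

$$\mu^{-2\nu-2}\{1+(\nu+\tfrac12)\mu^{-1}+O(\mu^{-2})\}.$$

By (C.3), the other two models have no term of relative order $\mu^{-1}$. Thus (4) fails, and the Legendre-Matérn is orthogonal to both of them for all parameter values.

Guinness and Fuentes (2016, Supplement S2) also approximate the circular Matérn by a truncation of (2) plus an even polynomial of degree $2p$. They conjecture that the approximation can be made equivalent to the circular Matérn on $\mathbb S^2$ and $\mathbb S^3$. For $p>\nu+1/2$ and a long enough truncation, their proofs show that its Fourier coefficients are positive, strictly decreasing, and in error by $O(k^{-2p-1})$. By (A.4), its eigenvalues on $\mathbb S^3$ are then positive and in error by $O(k^{-2p-2})$. Since $a_k(\psi)\asymp k^{-2\nu-3}$, (4) holds when $p>\nu+5/4$. This proves the conjecture on $\mathbb S^3$, and by restriction on $\mathbb S^2$.

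**Example 2:** Let $f=1$ on $[0,2)$ and $f=2^{-j(2\nu+d)}$ on $[2^j,2^{j+1})$ for $j\ge1$. This density is within constant factors of the Matérn density, so the two processes have the same number of mean square derivatives. However, $\liminf q=2^{-2\nu-d}$ and $\limsup q=1$. The ratio of Kriging variances is bounded but has no uniform limit. Differentiability therefore does not decide whether the distance matters.

**Example 3:** For $0<\beta\le2$, the density $f(\omega)=\exp(-\omega^\beta)$ is a Gaussian mixture, and the process is infinitely differentiable. Condition (5) holds exactly when $\beta<(4-d)/6$, and $q\to1$ exactly when $\beta<2/3$. At $\beta=2/3$, (3) holds with $c=2/3$.

Table 1 collects these and other cases. It uses the standard power-law tails of the nondifferentiable Cauchy and powered exponential families, and those of the generalized Wendland family (Bevilacqua et al., 2019).

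| Family | Limit of $v_n^\varphi/v_n^\psi$ | $\varphi$ and $\psi$ | Some chordal model equivalent to $\psi$ |
|---|---|---|---|
| Matérn | $1$ | equivalent | yes |
| $K=e^{-(\alpha h)^\beta}$, $\beta<2$ | $1$ | equivalent | yes |
| $K=(1+(\alpha h)^\beta)^{-\tau/\beta}$, $\beta<2$, $\tau>d$ | $1$ | equivalent | yes |
| Generalized Wendland, valid on $\mathbb R^{d+2}$ | $1$ | not treated | not treated |
| $f=e^{-\omega^\beta}$, $\beta<(4-d)/6$ | $1$ | equivalent | yes |
| $f=e^{-\omega^\beta}$, $(4-d)/6\le\beta<2/3$ | $1$ | orthogonal | yes |
| $f=e^{-\omega^{2/3}}$ | $e^{1/81}$ | orthogonal | yes |
| $f=e^{-\omega^\beta}$, $2/3<\beta<1$ | $\infty$ | orthogonal | yes |
| $K=(1+\alpha^2h^2)^{-\tau/2}$, $\tau>d$ | $\infty$ | orthogonal | yes for large $\alpha$ |
| $f=e^{-\omega^\beta}$, $1<\beta\le2$ (Gaussian at $\beta=2$) | $\infty$ | orthogonal | no |

Table 1: Effect of the choice of distance on $\mathbb S^d$, $d\le3$.

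## 5. Discussion

We have characterized when chordal and great circle distance give the same Kriging variances for monotone spectral densities, and when they give equivalent measures for Gaussian mixtures with $d\le3$. The results support the use of chordal distance with the Matérn and similar families. They also show that the objection to it has real force for very smooth models. With the Gaussian or rational quadratic covariance function, the two Kriging variances differ by a factor that tends to infinity, at every unobserved point and for every dense design.

The results have several limits. They compare models with fixed parameters, and Theorem 1 assumes that there is no nugget. Its necessity statements concern uniformity over all targets, so a particular point prediction may agree when the uniform statement fails. We do not treat nonmonotone spectral densities, and Theorem 3 leaves a gap between $V\asymp\omega$ and $V\asymp\omega\log\omega$.

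## Appendix A. Eigenvalues of the Two Models

Throughout the appendices, $\mu=k+(d-1)/2$, and $C$ and $c'$ denote positive constants that may change from line to line. DLMF refers to the Digital Library of Mathematical Functions.

Write $f(\omega)=m((\omega,\infty))$ for a finite measure $m$. Then $K=\int K_r\,m(dr)$, where $K_r$ has spectral densities

$$f_d(\omega)=\mathbf 1(\omega<r),\qquad f_{d+1}(\omega)=2(r^2-\omega^2)_+^{-1/2}.$$

Let $S_k^\varphi(r)$ and $S_k^\psi(r)$ be the eigenvalues of the two models built from $K_r$, extended by zero to $r\le0$. By linearity,

$$a_k(\varphi)=\int S_k^\varphi(r)\,m(dr),\qquad a_k(\psi)=\int S_k^\psi(r)\,m(dr).\tag{A.1}$$

Expanding plane waves in spherical harmonics gives the known formula (Narcowich and Ward, 2002; zu Castell and Filbir, 2005)

$$a_k(\varphi)=\int_0^\infty f_{d+1}(\rho)\,\rho J_\mu(\rho)^2\,d\rho.\tag{A.2}$$

Insert Neumann's integral $J_\mu(\rho)^2=\frac2\pi\int_0^\rho J_{2\mu}(2s)(\rho^2-s^2)^{-1/2}ds$ (DLMF 10.9.26) and exchange the integrals. This gives

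$$S_k^\varphi(r)=2\int_0^r\frac{\rho J_\mu(\rho)^2}{\sqrt{r^2-\rho^2}}\,d\rho=\int_0^{2r}J_{2\mu}(u)\,du,\tag{A.3}$$

which is positive for $r>0$. Put $\mathcal A(x)=2\operatorname{Ai}(-2x)$ and $S(x)=\int_{-\infty}^x\mathcal A$.

**Lemma 2.** *As $k\to\infty$, $S_k^\varphi(\mu+x\mu^{1/3})\to S(x)$ uniformly on $\mathbb R$. The limit is positive, and $S(+\infty)=1$. For $x\ge1$ and $k\ge1$, we have $S_k^\varphi(\mu-x\mu^{1/3})\le2e^{-x^{3/2}}$.*

*Proof.* Put $n=2\mu$ and $\Theta(u)=\int_0^uJ_n$. This function is nonnegative by (A.3), and it increases on $[0,n]$. For $p>0$,

$$p\int_0^\infty e^{-pu}\Theta(u)\,du=\frac{e^{-n\operatorname{arcsinh}p}}{\sqrt{1+p^2}}\le e^{-np+np^3/6}.$$

Take $p=x^{1/2}\mu^{-1/3}$ and restrict the integral to $[n-2x\mu^{1/3},n]$. This gives the last assertion.

On bounded sets of $x$, we have $2\mu^{1/3}J_n(n+2x\mu^{1/3})\to\mathcal A(x)$ uniformly, and $J_n'(n+2x\mu^{1/3})=O(n^{-2/3})$ (DLMF 10.19.8 and 10.19.12). It remains to control large positive $x$.

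Bessel's equation reads $(uJ_n')'=-(u^2-n^2)J_n/u$. It implies that

$$Q(u)=J_n(u)^2+\frac{u^2J_n'(u)^2}{u^2-n^2}$$

is nonincreasing for $u>n$. Hence $Q(u)\le Cn^{-2/3}$ for $u\ge n+2\mu^{1/3}$. The same equation and an integration by parts give

$$1-\Theta(u)=\int_u^\infty J_n=\frac{u^2J_n'(u)}{u^2-n^2}-\int_u^\infty\frac{v(v^2+n^2)}{(v^2-n^2)^2}J_n'(v)\,dv.$$

The weight in the last integral decreases to zero and is at most $v/(v-n)^2$. At $u=n+2x\mu^{1/3}$ with $x\ge1$, the second mean value theorem therefore yields

$$|1-\Theta(u)|\le CQ(u)^{1/2}\left\{\sqrt{\frac u{u-n}}+\frac u{(u-n)^2}\right\}\le C(x^{-1/2}+n^{-1/3}).$$

This proves uniform convergence and $S(+\infty)=1$. Finally, Fatou's lemma applied to the first integral in (A.3) gives

$$S(x)\ge2^{7/6}\int_{-\infty}^x\operatorname{Ai}(-2^{1/3}y)^2(x-y)^{-1/2}dy>0.\qquad\square$$

For the great circle model, let $a_k^{(D)}$ be the eigenvalues of $\psi$ on $\mathbb S^D$. Then $a_k^{(1)}=f_1(k)$. In our normalization, the dimension walk of Gneiting (2013, Corollary 3) is

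$$a_k^{(D+2)}=\frac{2\pi}{2k+D+1}\left(a_k^{(D)}-a_{k+2}^{(D)}\right).\tag{A.4}$$

Let $F(u)=f_1(\sqrt u)$. By induction, $a_k^{(2l+1)}$ equals $(-4\pi)^l\,l!$ times the divided difference of $F$ at $k^2,(k+2)^2,\dots,(k+2l)^2$. The Euclidean relation $f_{D+2}(\omega)=-2\pi f_D'(\omega)/\omega$ gives $f_{2l+1}(\sqrt u)=(-4\pi)^lF^{(l)}(u)$. The B-spline representation of divided differences now shows that

$$a_k^{(2l+1)}=E\,f_{2l+1}\big(\sqrt{U_k}\big),\qquad k^2\le U_k\le(k+2l)^2.\tag{A.5}$$

For $l\ge1$, the random variable $U_k$ has a density bounded by $1/\{4(k+l)\}$. For $l=1$ it is uniform.

For even $d$, Gegenbauer's connection formula (DLMF 18.18.16) gives

$$a_k^{(d)}=\sum_{j\ge0}b_j\,a_{k+2j}^{(d+1)},\qquad b_j=\frac{\rho_j}\pi\,\frac{\Gamma(j+\frac12)}{\Gamma(j+1)}\,\frac{\Gamma(\mu+j+\frac12)}{\Gamma(\mu+j+1)},\tag{A.6}$$

where $\rho_j=\mu+2j+\frac12$. Equations (A.5) and (A.6) show that $a_k(\psi)>0$ and $S_k^\psi\ge0$.

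**Lemma 3.** *We have $S_k^\psi(r)=0$ for $r\le k$, and $|S_k^\psi(r)-1|\le C(1+r-k)^{-1/2}$ for $r>k$. The constant depends only on $d$.*

*Proof.* For odd $d$, this is immediate from (A.5). For even $d$,

$$S_k^\psi(r)=\sum_j2b_j\,E(r^2-U_{k+2j})_+^{-1/2},\qquad \big|\sqrt{U_{k+2j}}-\rho_j\big|\le d/2.$$

Stirling's formula gives

$$b_j=\frac2\pi\frac{\rho_j}{\sqrt{\rho_j^2-\mu^2}}\left\{1+O\Big(\frac1{j+1}\Big)\right\}.\tag{A.7}$$

By the density bound, each expectation is $O(\rho_j^{-1/2})$, so the $j$th term is $O((j+1)^{-1/2})$. Terms with $\rho_j\ge r+d/2$ vanish. This proves the first assertion, and it proves the second when $\ell=r-\mu$ is bounded.

For large $\ell$, the terms with $|\rho_j-r|\le d+2$ contribute $O(\ell^{-1/2})$. Each remaining nonzero term equals

$$2W(\rho_j)\left\{1+O\Big(\frac1{\rho_j-\mu}+\frac1{r-\rho_j}\Big)\right\},\qquad W(\rho)=\frac2\pi\frac\rho{\sqrt{(\rho^2-\mu^2)(r^2-\rho^2)}}.$$

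Here $\int_\mu^rW=1$ and $W(\rho)\le\{(\rho-\mu)(r-\rho)\}^{-1/2}$. The logarithmic derivative of $W$ is $O((\rho-\mu)^{-1}+(r-\rho)^{-1})$. The points $\rho_j$ have spacing two, so comparing the sum with the integral leaves a total error of $O(\ell^{-1/2})$. □

## Appendix B. Proof of Theorem 1

The main step is to identify the monotone eigenfunctions of convolution with the Airy function. The method follows the Mercerian theorems of Drasin and Shea (1976) and Bingham and Inoue (1997), which recover regular variation of a function from the limit of its ratio to an integral transform.

We use Landau's theorem in the following form. If the Laplace transform of a nonnegative function on a half-line has a finite abscissa of convergence, then that real point is a singularity (Widder, 1941, Chapter II, Theorem 5b).

**Lemma 4.** *Let $g$ be positive and nonincreasing on $\mathbb R$, with $g(x-y)\le Ce^{Cy}g(x)$ for all $x$ and all $y\ge0$. Define*

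$$Pg(x)=g(+\infty)+\int S(y-x)\,(-dg(y)).$$

*For $L>0$, we have $Pg=Lg$ almost everywhere if and only if $g$ is a multiple of $e^{-cx}$, where $c\ge0$ and $e^{c^3/24}=L$.*

*Proof.* For $\operatorname{Re}z>0$, we have $\int e^{-zx}\mathcal A(x)\,dx=e^{z^3/24}$ (DLMF 9.10.13). This proves sufficiency when $c>0$, and the case $c=0$ is immediate.

Suppose that $Pg=Lg$. Let $\phi$ be the standard normal density. Comparing Laplace transforms shows that

$$(\mathcal A*\phi)(x)=e^{-8/3}e^{-4(x-2)}\mathcal A(x-2).$$

Thus $R=\mathcal A*\phi-L\phi$ is $O(e^{-4x})$ as $x\to+\infty$, and it decays faster than every exponential as $x\to-\infty$. Its transform is

$$\widehat R(z)=\int e^{-zx}R(x)\,dx=e^{z^2/2}\big(e^{z^3/24}-L\big),\qquad\operatorname{Re}z>-4.$$

Convolving $Pg=Lg$ with $\phi$ and integrating by parts gives $\int R(y-x)g(y)\,dy=0$ for all $x$. We may therefore define

$$u(x)=\int_{-\infty}^0R(y-x)g(y)\,dy=-\int_0^\infty R(y-x)g(y)\,dy.$$

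The first expression decays faster than every exponential as $x\to+\infty$. The second is $O(e^{4x})$ as $x\to-\infty$. Hence $\int e^{zx}u(x)\,dx$ is analytic on $\operatorname{Re}z>-4$. Let $G(z)$ be its quotient by $\widehat R(z)$, which is meromorphic there. Fubini's theorem gives

$$G(z)=\int_{-\infty}^0e^{zy}g(y)\,dy\quad(\operatorname{Re}z>c_-),\qquad G(z)=-\int_0^\infty e^{zy}g(y)\,dy\quad(-4<\operatorname{Re}z<c_+),$$

where $c_\pm$ are the abscissas of convergence. By monotonicity and the growth assumption, both lie in $[0,\infty)$. By Landau's theorem, both are zeros of $\widehat R$. There is only one real zero, so $c_-=c_+=c$ and $e^{c^3/24}=L$.

Suppose first that $c=0$. Then $zG(z)\to g(+\infty)<\infty$ as $z\uparrow0$, and $zG(z)\to g(-\infty)$ as $z\downarrow0$. Since $G$ is meromorphic, the two limits agree, so $g$ is constant.

Now suppose that $c>0$. We have $|e^{(c+i\xi)^3/24}|=Le^{-c\xi^2/8}$, so the only zero of $\widehat R$ on the line $\operatorname{Re}z=c$ is the simple zero $z=c$. Let $B$ be the residue of $G$ there, and put

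$$G_0(z)=G(z)-\frac B{z-c},\qquad h(y)=e^{cy}g(y)-B.$$

Because the pole is simple, $\int e^{-\varepsilon|y|}|h(y)|\,dy=O(1/\varepsilon)$, so $h$ is a tempered distribution. Since $G_0$ is analytic near the line,

$$\int e^{-\varepsilon|y|+i\xi y}h(y)\,dy=G_0(c+\varepsilon+i\xi)-G_0(c-\varepsilon+i\xi)\longrightarrow0$$

locally uniformly in $\xi$ as $\varepsilon\downarrow0$. The Fourier transform of $h$ therefore vanishes. Thus $g(y)=Be^{-cy}$ almost everywhere, and hence everywhere by monotonicity. □

*Proof of Theorem 1.* By Lemma 1, it suffices to prove the corresponding statements for $R_k=a_k(\varphi)/a_k(\psi)$. Lemmas 2 and 3 and (A.1) give, for large $k$,

$$a_k(\varphi)\ge c'f(\mu-2\mu^{1/3}),\qquad\tfrac12f(k+C)\le a_k(\psi)\le Cf(k).\tag{B.1}$$

If $k=\lceil\omega+\omega^{1/3}\rceil$ and $\omega$ is large, then $\mu-2\mu^{1/3}\le\omega$. Hence $R_k\ge c'/q(\omega)$. This proves part 3 and the necessity in part 1.

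From now on, assume that $\liminf q>0$. For $\omega\ge1$, the step $\omega\mapsto\omega+\omega^{1/3}$ increases $\omega^{2/3}$ by at least $1/2$. Iterating gives

$$f(\omega)\le C\exp\{C(\omega'-\omega)/\omega'^{1/3}\}\,f(\omega'),\qquad0\le\omega\le\omega',\quad\omega'\ge1.\tag{B.2}$$

Here we used $\omega'^{2/3}-\omega^{2/3}\le(\omega'-\omega)/\omega'^{1/3}$. By Lemma 2, for every integer $T\ge1$,

$$\int_{r\le\mu-T\mu^{1/3}}S_k^\varphi(r)\,m(dr)\le Cf(\mu)\sum_{j\ge T}e^{-j^{3/2}+Cj}.\tag{B.3}$$

The functions $S_k^\varphi$ are uniformly bounded for large $k$. Thus (B.1)–(B.3) give $a_k(\varphi)\asymp f(\mu)\asymp a_k(\psi)$, which completes part 1.

For part 2, take any sequence $\omega_j\to\infty$ and set

$$g_j(x)=f(\omega_j+x\omega_j^{1/3})/f(\omega_j).$$

By (B.2) and Helly's theorem, a subsequence converges at all continuity points to a function $g$ satisfying the hypotheses of Lemma 4. Let $x$ be a continuity point of $g$, and choose integers $k_j$ with $(k_j-\omega_j)/\omega_j^{1/3}\to x$. We claim that

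$$\frac{a_{k_j}(\psi)}{f(\omega_j)}\to g(x),\qquad\frac{a_{k_j}(\varphi)}{f(\omega_j)}\to Pg(x).\tag{B.4}$$

For every fixed $T\ge1$, Lemma 3 gives

$$|a_k(\psi)-f(k+T)|\le C\{f(k)-f(k+T)\}+CT^{-1/2}f(k+T).$$

Letting $j\to\infty$ and then $T\to\infty$ proves the first limit.

For the second limit, let $-T$ be a continuity point of $g$. On the compactified half-line $(-T,+\infty]$, the measures $-dg_j$ converge weakly to $-dg+g(+\infty)\delta_{+\infty}$. By Lemma 2, the rescaled integrands in (A.1) converge uniformly to $S(\cdot-x)$, which is continuous at $+\infty$ with value $1$. By (B.3), the contribution from the left of $-T$ is uniformly small when $T$ is large. This proves (B.4).

If (3) holds, then $\liminf q>0$ and $g(x)=e^{-cx}$. Taking $x=0$ in (B.4) gives $R_k\to e^{c^3/24}$.

Conversely, suppose that $R_k\to L\in(0,\infty)$. Part 1 gives $\liminf q>0$, and (B.4) shows that every subsequential limit satisfies $Pg=Lg$ almost everywhere. By Lemma 4 and $g_j(0)=1$, every such limit is $e^{-cx}$ with $e^{c^3/24}=L$. This is (3).

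Finally, by monotonicity and iteration, (3) with $c=0$ is equivalent to $q\to1$. □

## Appendix C. Proof of Theorem 2

If $q\to1$, summing $-\log q$ along the steps $\omega\mapsto\omega+\omega^{1/3}$ gives $V=o(\omega^{2/3})$. Conversely, $V$ is a concave function of $\omega^2$ that vanishes at zero. Hence

$$V(\omega+\omega^{1/3})-V(\omega)\le3\omega^{-2/3}V(\omega),\qquad\omega\ge1.$$

This proves the first assertion.

Now let $d\le3$. Let $\alpha_k^\varphi(t)$ and $\alpha_k^\psi(t)$ be the eigenvalues for $f(\omega)=e^{-t\omega^2}$, and put $X=t\mu^2$.

**Lemma 5.** *Uniformly for large $k$ and $0<X\le\mu^{2/3}$,*

$$e^X\alpha_k^\varphi(t)=\exp\left\{\frac{X^3}{3\mu^2}+O\Big(\frac{1+X^2}{\mu^2}\Big)\right\},\tag{C.1}$$

$$e^X\alpha_k^\psi(t)=1+O\Big(\frac{1+X^2}{\mu^2}\Big).\tag{C.2}$$

*For $X>\mu^{2/3}$, both eigenvalues are at most $Ce^{-c'\mu^{2/3}}$.*

*Proof.* The last assertion follows by splitting (A.1) at $r=\mu/2$ and applying Lemmas 2 and 3.

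We have $f_{d+1}(\omega)=\sqrt{4\pi t}\,e^{-t\omega^2}$. By (A.2) and Weber's integral (DLMF 10.22.67),

$$\alpha_k^\varphi(t)=\sqrt{2\pi z}\,e^{-z}I_\mu(z),\qquad z=1/(2t).$$

Put $y=\mu/z=2X/\mu$. The uniform expansion DLMF 10.41.3 shows that this equals

$$(1+y^2)^{-1/4}\exp\left\{z\big(\sqrt{1+y^2}-1-y\operatorname{arcsinh}y\big)\right\}\{1+O(y/\mu+\mu^{-2})\}.$$

The exponent is $-X+X^3/(3\mu^2)+O(X^5/\mu^4)$. Since $X^3\le\mu^2$, (C.1) follows.

For $d=1$, we have $\alpha_k^\psi(t)=e^{-X}$. For $d=3$, (A.5) gives $\alpha_k^\psi(t)=e^{-X}\kappa(\mu)$, where

$$\kappa(\rho)=e^{-t}\,\frac{\sinh(2t\rho)}{2t\rho}.$$

Both cases give (C.2). For $d=2$, (A.6) gives

$$\alpha_k^\psi(t)=\sqrt{4\pi t}\sum_jb_je^{-t\rho_j^2}\kappa(\rho_j).$$

Write $v=t(\rho^2-\mu^2)$ for $\rho\ge\mu$. Since $t\mu\le1$, we have $2t\rho\le2+v/2$, and so

$$e^{-t\rho^2}|\kappa(\rho)-1|\le e^{-t\rho^2}(t+t^2\rho^2e^{2t\rho})\le Ct(1+X)e^{-X-v/4}.$$

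The last bound decreases in $\rho$. By (A.7) and comparison with an integral, replacing $\kappa$ by $1$ changes the sum by $O(t(1+X)e^{-X})$.

Next use $\Gamma(x+\frac12)/\Gamma(x+1)=(x+\frac14)^{-1/2}\{1+O(x^{-2})\}$. Up to a factor $1+O(\mu^{-2})$, the remaining sum is

$$\sum_j\frac{\Gamma(j+\frac12)}{j!}\,h(j+\tfrac14),\qquad h(y)=2\sqrt{\frac t\pi}\,\frac{\mu+2y}{\sqrt{\mu+y}}\,e^{-t(\mu+2y)^2}.$$

By Taylor's formula, this sum differs from $\int_0^\infty y^{-1/2}h(y)\,dy$ by $\int_0^\infty\Lambda h''$, where

$$\Lambda(y)=\sum_j\frac{\Gamma(j+\frac12)}{j!}(y-j-\tfrac14)_+-\tfrac43y^{3/2}.$$

At $y=J+\frac14$ with $J\ge1$ an integer, the sum in $\Lambda$ equals

$$\tfrac43\,\Gamma(J+\tfrac32)/\Gamma(J)=\tfrac43y^{3/2}\{1+O(J^{-2})\}.$$

Between these points, $\Lambda''=-y^{-1/2}$. Hence $|\Lambda(y)|\le Cy^{-1/2}$.

With $\rho=\mu+2y$, direct calculation gives

$$y^{-1/2}h(y)\,dy=e^{-X}(\pi v)^{-1/2}e^{-v}\,dv,\qquad|h''|\le C\{\mu^{-2}+t(1+X+v)\}\,h.$$

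The integral is therefore $e^{-X}$, and the relative error is $O(\mu^{-2}+t(1+X))$. This proves (C.2). □

We return to the mixture. Equivalence implies $a_k(\varphi)/a_k(\psi)\to1$ by (4), and hence $V=o(\omega^{2/3})$ by Theorem 1 and the first assertion. Condition (5) implies $V=o(\omega^{(4-d)/6})$, because $V$ increases. We may therefore assume that $V=o(\omega^{2/3})$. Then $a_k(\psi)\asymp f(\mu)$ by Appendix B.

Let $E_\mu$ denote expectation under the probability measure $e^{-t\mu^2}H(dt)/f(\mu)$. Under this measure, $\Pr(X>x)\le e^{V(\mu)-x}$ and $E_\mu X=\mu V'(\mu)/2$. Consequently,

$$\{\mu V'(\mu)/2\}^3\le E_\mu X^3\le C\{1+V(\mu)\}^3.$$

Integrate Lemma 5 against $H$. The range $X>\mu^{2/3}$ contributes $o(\mu^{-2}f(\mu))$ to each eigenvalue, and $o(1)$ to $E_\mu X^3$. We obtain

$$\left|\frac{a_k(\varphi)}{f(\mu)}-1\right|+\left|\frac{a_k(\psi)}{f(\mu)}-1\right|\le C\,\frac{\{1+V(\mu)\}^3}{\mu^2}.\tag{C.3}$$

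Using $e^s\ge1+s$ in (C.1), we also obtain

$$\frac{a_k(\varphi)-a_k(\psi)}{f(\mu)}\ge\frac{\frac14E_\mu X^3-C}{\mu^2}.\tag{C.4}$$

Since $d\le3$, the series $\sum k^{d-5}$ converges. If (5) holds, (C.3) gives (4).

Conversely, (4) and (C.4) give $\sum_k\mu^{d-5}\{\mu V'(\mu)\}^6<\infty$. Since $V'(\omega)/\omega$ is nonincreasing, it follows that $\int_1^\infty\omega^{d-5}(\omega V')^6d\omega<\infty$. Hardy's inequality now gives

$$\int_1^\infty\omega^{d-5}\{V(\omega)-V(1)\}^6d\omega\le\Big(\frac6{4-d}\Big)^6\int_1^\infty\omega^{d-5}(\omega V')^6d\omega<\infty,$$

which is (5). □

## Appendix D. Proof of Theorem 3

*Part 1.* We imitate each narrow Gaussian separately. Put $D=d+1$ and

$$\Phi(\boldsymbol x)=\arcsin^2\big(\tfrac12\sqrt{\boldsymbol x\cdot\boldsymbol x}\big).$$

Then $\Phi=\theta^2/4$ when $\boldsymbol x\in\mathbb R^D$ has length $2\sin(\theta/2)$. The function $\Phi$ is holomorphic near the origin of $\mathbb C^D$. Choose $\delta<1/2$ so that its Hessian is within $1/10$ of $I/2$ in operator norm on the complex ball of radius $2\delta$. On that ball,

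$$|\Phi(\boldsymbol z)-\boldsymbol z\cdot\boldsymbol z/4|\le\|\boldsymbol z\|^2/20.$$

Let $\chi$ be a smooth, radial, nonincreasing function equal to $1$ for $\|\boldsymbol x\|\le\delta/2$ and to $0$ for $\|\boldsymbol x\|\ge\delta$. Define the real function

$$F_t(\omega)=\int_{\mathbb R^D}\chi(\boldsymbol x)e^{-\Phi(\boldsymbol x)/t-i\omega x_1}d\boldsymbol x .$$

Write $\chi$ as an average of indicators of balls with radii in $[\delta/2,\delta]$. On each ball, shift the $x_1$ contour down by $y\in[0,\delta/10]$. On the vertical sides, $\operatorname{Re}\Phi\ge\delta^2/25$. Thus, for $\omega\ge0$,

$$F_t(\omega)=\int\chi(\boldsymbol x)e^{-\Psi(\boldsymbol x)/t}d\boldsymbol x+O\big(e^{-\delta^2/(25t)}\big),\tag{D.1}$$

where $\Psi(\boldsymbol x)=\Phi(\boldsymbol x-iy\boldsymbol e_1)+t\omega y+it\omega x_1$.

Set $\varepsilon=\delta/25$, and suppose first that $t\omega\le\varepsilon$. The function $y\mapsto i\,\partial_1\Phi(-iy\boldsymbol e_1)$ is real, vanishes at zero, and has derivative in $[2/5,3/5]$. We can therefore choose $y\le5t\omega/2$ so that $\nabla\Psi(0)=0$. For this choice:

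- $\Psi(0)$ is real and at most $\delta^2/250$;
- the Hessian $\nabla^2\Psi(0)$ is real and positive definite;
- $\operatorname{Re}\{\Psi(\boldsymbol x)-\Psi(0)\}\ge\|\boldsymbol x\|^2/5$.

Rescaling $\boldsymbol x$ by $\sqrt t$ shows that the integral in (D.1) equals

$$e^{-\Psi(0)/t}(2\pi t)^{D/2}\{\det\nabla^2\Psi(0)\}^{-1/2}\{1+o(1)\}$$

as $t\to0$, uniformly in $\omega\le\varepsilon/t$. This dominates the error in (D.1). Hence there is $t_0\in(0,1)$ such that $F_t(\omega)>0$ whenever $t\le t_0$ and $\omega\le\varepsilon/t$.

If $t\omega>\varepsilon$, take $y=\varepsilon$. Then $\operatorname{Re}\Psi\ge\varepsilon^2/2$, so $|F_t(\omega)|\le Ce^{-c'/t}$. Integration by parts also gives $|F_t(\omega)|\le C(t\omega)^{-2D-2}$. Taking the geometric mean of these bounds yields

$$\int_{\|\boldsymbol\xi\|>\varepsilon/t}|F_t(\|\boldsymbol\xi\|)|\,d\boldsymbol\xi\le Ce^{-c'/t}.$$

For $t\le t_0$, let $\widetilde K_t$ be the covariance function on $\mathbb R^D$ with spectral density

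$$(4\pi t)^{-d/2}F_t(\omega)\mathbf 1(\omega\le\varepsilon/t).$$

For $t>t_0$, set $\widetilde K_t=0$. Let $\psi_t$ be the great circle model for $f(\omega)=e^{-t\omega^2}$, which is the wrapped version of $(4\pi t)^{-d/2}e^{-\theta^2/(4t)}$. Fourier inversion gives

$$\sup_\theta\big|\widetilde K_t(2\sin(\theta/2))-\psi_t(\theta)\big|\le Ce^{-c'/t},\qquad t\le t_0.$$

For $t\le t_0$ and $k\le4\varepsilon/t$, the $k$th eigenvalues of these two functions therefore differ by at most $Ce^{-c'k}$.

In the remaining cases, each eigenvalue is itself at most $Ce^{-c'k}$. For $\psi_t$, this follows from the bound $Ce^{-tk^2}$ of Lemma 3. For $\widetilde K_t$, it follows from (A.2) and the inequality

$$|J_\mu(\rho)|\le(\rho/2)^\mu/\Gamma(\mu+1)\le(e/8)^\mu,\qquad\rho\le k/4.$$

All these constants depend only on $d$. Put $\widetilde K=\int\widetilde K_t\,H(dt)$, which is finite because $\int t^{-d/2}H(dt)<\infty$. Its chordal model $\widetilde\varphi$ satisfies

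$$|a_k(\widetilde\varphi)-a_k(\psi)|\le Cf(0)e^{-c_dk}$$

for some $c_d>0$. If $\limsup V(\omega)/\omega<c_d$, then $H((0,t_0])>0$, so every $a_k(\widetilde\varphi)$ is positive by (A.2). By (B.1), the relative differences decay exponentially, and (4) holds.

*Part 2.* A constant covariance function is clearly orthogonal to $\psi$, as is any model with a zero eigenvalue. For any other continuous isotropic covariance function on $\mathbb R^{d+1}$, (A.2) takes the form

$$a_k(\widetilde\varphi)=\int\rho^{1-d}J_\mu(\rho)^2\,\sigma(d\rho),\qquad k\ge1,$$

where the measure $\sigma$ gives positive mass to some compact subinterval of $(0,\infty)$. On that interval, $J_\mu(\rho)\sim(\rho/2)^\mu/\Gamma(\mu+1)$ uniformly as $\mu\to\infty$. Hence $a_k(\widetilde\varphi)\ge\exp(-2k\log k-Ck)$ for large $k$.

On the other hand, $a_k(\psi)\le Cf(k)$. The hypothesis on $V$ makes $a_k(\widetilde\varphi)/a_k(\psi)$ unbounded, so (4) fails. □

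## References

Arafat, A., Porcu, E., Bevilacqua, M., Mateu, J., 2018. Equivalence and orthogonality of Gaussian measures on spheres. Journal of Multivariate Analysis 167, 306–318.

Banerjee, S., 2005. On geodetic distance computations in spatial modeling. Biometrics 61, 617–625.

Bevilacqua, M., Faouzi, T., Furrer, R., Porcu, E., 2019. Estimation and prediction using generalized Wendland covariance functions under fixed domain asymptotics. Annals of Statistics 47, 828–856.

Bingham, N.H., Inoue, A., 1997. The Drasin–Shea–Jordan theorem for Fourier and Hankel transforms. Quarterly Journal of Mathematics 48, 279–307.

zu Castell, W., Filbir, F., 2005. Radial basis functions and corresponding zonal series expansions on the sphere. Journal of Approximation Theory 134, 65–79.

Digital Library of Mathematical Functions. URL: http://dlmf.nist.gov/.

Drasin, D., Shea, D.F., 1976. Convolution inequalities, regular variation and exceptional sets. Journal d'Analyse Mathématique 29, 232–293.

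Durastanti, C., 2026. Spectral Bayesian regression on the sphere. arXiv preprint arXiv:2601.20528.

Gneiting, T., 2013. Strictly and non-strictly positive definite functions on spheres. Bernoulli 19, 1327–1349.

Guinness, J., Fuentes, M., 2016. Isotropic covariance functions on spheres: some properties and modeling considerations. Journal of Multivariate Analysis 143, 143–152.

Hubbert, S., Porcu, E., Oates, C.J., Girolami, M., 2023. Sobolev spaces, kernels and discrepancies over hyperspheres. Transactions on Machine Learning Research.

Jeong, J., Jun, M., 2015. Covariance models on the surface of a sphere: when does it matter? Stat 4, 167–182.

Kirchner, K., Bolin, D., 2022. Necessary and sufficient conditions for asymptotically optimal linear prediction of random fields on compact metric spaces. Annals of Statistics 50, 1038–1065.

Li, D., Tang, W., Banerjee, S., 2023. Inference for Gaussian processes with Matérn covariogram on compact Riemannian manifolds. Journal of Machine Learning Research 24(101), 1–26.

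Narcowich, F.J., Sun, X., Ward, J.D., 2007. Approximation power of RBFs and their associated SBFs: a connection. Advances in Computational Mathematics 27, 107–124.

Narcowich, F.J., Ward, J.D., 2002. Scattered data interpolation on spheres: error estimates and locally supported basis functions. SIAM Journal on Mathematical Analysis 33, 1393–1410.

Rosa, P., Borovitskiy, V., Terenin, A., Rousseau, J., 2023. Posterior contraction rates for Matérn Gaussian processes on Riemannian manifolds. Advances in Neural Information Processing Systems 36.

Stein, M.L., 1990. Uniform asymptotic optimality of linear predictions of a random field using an incorrect second-order structure. Annals of Statistics 18, 850–872.

Stein, M.L., 1999. Interpolation of Spatial Data: Some Theory for Kriging. Springer.

Widder, D.V., 1941. The Laplace Transform. Princeton University Press.
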